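# Removing Exactly the Irrelevant Information: Minimal Records Make 3-Decision Lists NP-Hard to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Rao, Greiner and Hancock, a *blocker* erases attribute values that are not needed to classify a training instance, and the learner must later classify complete instances. We show that erasing exactly the unneeded values can make an easy problem intractable. Unless NP = RP, neither 3-decision lists nor quadratic threshold functions can be learned in polynomial time, for all distributions, from minimal records (prime implicants). This holds for any efficiently evaluable hypothesis, for weak learning, and with membership queries. It also holds for *every* rule that chooses the minimal record, because each of our hard instances has only one. Under the randomized Exponential Time Hypothesis the time required is $2^{\Omega(n)}$, which is optimal. Both classes are easy without blocking, and 2-decision lists and linear threshold functions stay easy under every blocker. We also show that DNF is NP-hard to learn from smallest prime implicants, and is hard to learn from shortest determining prefixes if non-uniformly secure one-way functions exist.

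## Introduction

Consider a doctor who keeps ideal records. For each patient she writes down the diagnosis and enough test results to justify it, and no result could be struck out without losing the justification. A program reads these records and must then diagnose new patients, whose results are all available.

It is natural to expect that such editing helps, since it removes only what is irrelevant. Rao, Greiner and Hancock [RGH94] proved this for one kind of editing: decision trees are easy to learn when each record lists the tests on a path of the target tree. They also reported that an adversarial editor can make DNF as difficult as it is without editing. This leaves a basic question. Can the removal of irrelevant values make learning *harder*, even when the editor is on the learner's side?

We show that it can. We construct 3-decision lists and distributions for which every instance has exactly one minimal record. That record shows an attribute precisely when flipping it would change the label. A helpful editor and a hostile one therefore produce the same data, and learning from these data is NP-hard. The results are summarized below. All lower bounds allow arbitrary hypotheses and membership queries. "ETH" means the randomized Exponential Time Hypothesis.

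| Targets | Blocker | Result |
|---|---|---|
| 3-decision lists; quadratic threshold functions | any rule that gives minimal records | NP-hard; time $2^{\Omega(n)}$ under ETH (Theorem 1) |
| 2-decision lists; linear threshold functions | any | polynomial time (Theorem 2) |
| 3-decision lists | an unknown sequential procedure that wastes no test on the distribution's support | NP-hard; time $2^{\Omega(n)}$ under ETH (Theorem 3) |
| DNF with $O(n)$ terms | smallest prime implicant | NP-hard; time $2^{\Omega(\sqrt n)}$ under ETH (Theorem 4) |
| DNF with $O(n)$ terms | shortest prefix | hard if non-uniformly secure one-way functions exist (Theorem 5) |

The last two blockers are the ones that [RGH94] proposes for DNF. In every row, the targets used in our proofs can be learned from complete examples in polynomial time.

**Motivation and Related Work:** Partial examples that determine their label already appear in Valiant's paper [Val84]. The model of [RGH94] was developed further by Greiner, Grove and Kogan [GGK97]. Boros, Ibaraki and Makino [BIM99] studied the complexity of finding a member of a given class that fits every completion of the data. Michael [Mic10] proved NP-hardness of proper learning under arbitrary masking. Such results do not exclude a learner that changes representation.

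For complete examples, hardness against arbitrary hypotheses rests on cryptographic, lattice or average-case assumptions [KV94; DS16; Var26]. Results based on NP-hardness or ETH restrict the form or the size of the hypothesis [PV88; Hir22; CRGS26]. Applebaum, Barak and Xiao [ABX08] showed that wide classes of reductions cannot remove this restriction without surprising consequences. A similar division appears in adversarially robust learning, which is hard for arbitrary hypotheses under cryptographic assumptions [DNV19], and NP-hard for proper learners of quadratic threshold functions [ADV19].

The barrier of [ABX08] concerns training and test data of the same kind. Our reduction can generate positive records, and given a guess it can generate complete instances, but it never has to match a positive record with its instance. We borrow two ideas. Hiding a witness by a random relabeling comes from zero-knowledge proofs [GMW91]. Pruning a list of candidate prefixes comes from work on sparse sets [Mah82; OW91].

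## Framework

**Standard Model of Learning:** Instances are vectors in $\{0,1\}^n$, drawn from an unknown distribution $P$. A target $c$ labels each instance $T$ or $F$. The error of a hypothesis is $Err(h)=\Pr_{x\sim P}[h(x)\ne c(x)]$.

A *$k$-decision list* is a sequence of rules "term $\to$ label". Each term has at most $k$ literals, and the last term is empty. The first satisfied term gives the label. A *linear* or *quadratic threshold function* is $T$ exactly where a polynomial of degree one or two is nonnegative. For fixed $k$, these classes are PAC learnable in polynomial time, by Rivest's algorithm [Riv87] and by linear programming.

**Records and Blockers:** A *completion* of $\rho\in\{0,1,*\}^n$ is any instance obtained by filling in its stars.

**Definition 1 (Records).** *A vector $\rho$ is a* record *of $x$ if $x$ is a completion of $\rho$ and $c$ is constant on the completions of $\rho$. It is* minimal *if starring any further attribute destroys this property. A* blocker *$\beta$ maps each instance to one of its records. It is* maximal *if that record is always minimal.*

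These are the superfluous-value blockers of [RGH94]. Minimal records are the prime implicants of $c$ and of $\neg c$. A blocked example is a pair $\langle\beta(x),c(x)\rangle$ with $x\sim P$. Error is still measured on complete instances.

Call an attribute *pivotal* at $x$ if flipping it changes $c(x)$.

**Lemma 1.** *If a record of $x$ reveals only pivotal attributes, it is the only minimal record of $x$.*

*Proof.* Every record of $x$ reveals every pivotal attribute. So every record of $x$ reveals all that the given one does. ∎

**Learners:** Our lower bounds apply to a very weak notion of success. Let $t(n)\ge2$ be a nondecreasing, easily computed integer function.

**Definition 2 ($t$-learner).** *A $t$-learner is a randomized algorithm that may draw blocked examples and may ask for the label of any complete instance. It halts within $t(n)$ steps and outputs a program $h$ that runs within $t(n)$ steps. For every target in the class and every $P$, it achieves $\mathbb E[Err(h)]\le \frac12-\frac1{t(n)}$.*

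A polynomial-time PAC learner, run with $\epsilon=\delta=1/8$, is a $t$-learner for some polynomial $t$.

**Complexity Assumptions:** ETH says that, for some $\varepsilon>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\varepsilon v})$. By *Unique 3-SAT* we mean the task of finding the solution of a 3-CNF that has exactly one. We use three published facts.

- If Unique 3-SAT has a randomized polynomial-time algorithm, then NP = RP [VV86].
- If Unique 3-SAT has a randomized $O(2^{\varepsilon v})$-time algorithm for every $\varepsilon>0$, then ETH fails [CIKP08].
- For every $\varepsilon>0$ there is a constant $C$ with the following property. In time $2^{\varepsilon v}\mathrm{poly}(v)$, any 3-CNF can be written as a disjunction of at most $2^{\varepsilon v}$ 3-CNFs on the same variables, each with at most $Cv$ clauses [IPZ01].

## Results for Decision Lists

We first show how a learner can drive a search for a satisfying assignment. We then construct the targets that this search needs.

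Throughout, $\varphi$ is a 3-CNF with $v$ variables and $m$ clauses. When $\varphi$ has exactly one solution, we call it $w$. For a given $i$ with $1\le i\le v$, we write $\theta^*=w_1\cdots w_i$.

**Turning a Learner into a Search Procedure:** The plan is to make positive instances contain $\theta^*$, while their records can be generated without knowing $w$.

**Definition 3 (Concealing family).** *A concealing family assigns the following to each pair $(\varphi,i)$:*

- *a set of attributes, $i$ of which form the $\theta$-field;*
- *for each $\theta\in\{0,1\}^i$, a distribution $Z_\theta$ on instances and a distribution $N_\theta$ on partial instances;*
- *a distribution $Y$ on partial instances, and a concept $c_0$.*

*The distributions can be sampled, and $c_0$ evaluated, in polynomial time from $\varphi$, $i$ and $\theta$. Whenever $\varphi$ has exactly one solution, there are a target $c$ and a blocker $\beta$ such that:*

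1. *$Z_{\theta^*}$ gives only positive instances, and their records have distribution $Y$.*
2. *For $\theta\neq\theta^*$, $Z_\theta$ gives only negative instances, and their records have distribution $N_\theta$.*
3. *$c(x)=c_0(x)$ whenever the $\theta$-field of $x$ is not $\theta^*$.*

Let $\Lambda\subseteq\{0,1\}^i$ contain $\theta^*$ and at least one other string. The distribution $P_\Lambda$ samples $Z_{\theta^*}$ with probability $1/2$. Otherwise it samples $Z_\theta$ for a uniform $\theta\in\Lambda\setminus\{\theta^*\}$.

The algorithm FindWitness, shown in Figure 1, keeps a list of candidates for $\theta^*$. It presents all of them to the learner as negative. If the list is long, the true candidate is seldom drawn, and a successful learner must tend to classify it as positive.

```
Algorithm FindWitness( φ, t )
  Λ := { empty string }
  For i = 1, ..., v
     Λ := { θ0, θ1 : θ ∈ Λ }
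     While |Λ| > 2t²
        For each θ ∈ Λ, estimate S(θ) = E[ Trial(Λ, θ) ] to within 1/(3t)
        Delete from Λ one string whose estimate is least
  Return a member of Λ that satisfies φ, if there is one

Algorithm Trial( Λ, θ )
  Start with no string marked, and run the learner for at most t steps:
     On a request for an example:
        with probability 1/2, return < sample of Y, T >
        otherwise draw η uniformly from Λ, mark η,
           and return < sample of N_η, F >
     On a query x: mark the θ-field of x, and return c_0(x)
  Let h be the output (the constant F if there is none)
  Draw z from Z_θ, and run h on z for at most t steps
  Return 2·[θ is marked] + [h(z) = T]
```

*Figure 1: Using a learner to solve Unique 3-SAT.*

**Lemma 2.** *Fix a concealing family and a formula $\varphi$ with exactly one solution. Suppose a learner and its hypotheses run within $t$ steps, and its expected error is at most $\frac12-\frac1t$ for every $i$ and every $P_\Lambda$. Then FindWitness returns $w$ with probability at least $2/3$. Its running time is $\mathrm{poly}(t,v+m)$, with a degree that does not depend on the learner.*

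*Proof.* Suppose $\theta^*\in\Lambda$ and $K=|\Lambda|>2t^2$. Compare the simulated run in Trial with a real run on $c$, $\beta$ and $P_\Lambda$. Give both runs the same random choices, except that the real run redraws $\eta$ whenever it equals $\theta^*$. By Definition 3, the runs coincide unless the simulation marks $\theta^*$. Let $\mu$ be the probability that it does.

Let $p_\theta$ and $q_\theta$ be the probabilities that the simulated and the real hypothesis accept a sample of $Z_\theta$. Then $|p_\theta-q_\theta|\le\mu$. Let a bar denote the average over $\Lambda\setminus\{\theta^*\}$. The real expected error is $\frac12(1-q_{\theta^*})+\frac12\bar q$, so
$$q_{\theta^*}-\bar q\ge 2/t .$$
At most $t$ strings are marked in a run. Hence
$$S(\theta^*)=2\mu+p_{\theta^*}\ge\mu+q_{\theta^*},\qquad \bar S\le\frac{2t}{K-1}+\bar q+\mu\le\frac1t+\bar q+\mu .$$
Subtracting gives $S(\theta^*)-\bar S\ge1/t$. So some other string scores at least $1/t$ below $\theta^*$. If all estimates are accurate, $\theta^*$ is not deleted. By induction on $i$, the final list contains $w$.

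The list never has more than $4t^2$ strings, so at most $8vt^4$ estimates are made. Scores lie in $[0,3]$. By Hoeffding's inequality, $O(t^2\log(vt))$ fresh trials per estimate make all estimates accurate with probability at least $2/3$. ∎

**Lemma 3.** *Fix $d\ge1$ and a learning problem. Suppose every $t$-learner for it yields a randomized algorithm for Unique 3-SAT with running time $\mathrm{poly}(t(n),v+m)$, where $n=O((v+m)^d)$ and the degree is fixed. Then:*

*(a) if $t$ can be a polynomial, NP = RP;*

*(b) under ETH, there is $\gamma>0$ for which no $t$-learner has $t(n)=O(2^{\gamma n^{1/d}})$.*

*Proof.* Part (a) is [VV86]. For (b), suppose such learners exist for every $\gamma$, and fix $\varepsilon>0$. Sparsify the given uniquely satisfiable formula. Some resulting formula has exactly one solution, and each has $n^{1/d}\le C'v$, where $C'$ depends only on $\varepsilon$.

Choose $\gamma$ so small that the search takes time $O(2^{\varepsilon v})$. Run it for that long on every resulting formula, and verify any assignment it returns. This solves Unique 3-SAT in time $2^{2\varepsilon v}\mathrm{poly}(v)$. As $\varepsilon$ was arbitrary, ETH fails. ∎

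**Maximal Blockers:** We now build a concealing family in which the blocker has no choices to make.

Introduce $L=m+i$ *checks* on an assignment $u\in\{0,1\}^v$. The first $m$ say that $u$ satisfies the clauses of $\varphi$. The others say that $u_l=\theta_l$, for $l\le i$. Check $j$ reads at most three coordinates of $u$, which we denote by $u[j]$. Write $A_j(\theta,u[j])\in\{0,1\}$ for its outcome. If $\varphi$ has exactly one solution, then
$$u\text{ passes all checks at }\theta\iff u=w\text{ and }\theta=\theta^*. \tag{1}$$

Take a circuit with inputs $\theta\in\{0,1\}^i$ and $r\in\{0,1\}^v$, built from NOT gates and binary AND gates. For every check $j$, and every assignment $b$ to the coordinates that it reads, the circuit computes
$$g_{j,b}=A_j(\theta,\,b\oplus r[j]),\qquad p_{j,b}=\big[\,r[j]=b\,\big].$$
This takes $O(v+m)$ gates. We also feed every input to a NOT gate.

The attributes are of two kinds.

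- The *core* has one attribute for each input and each gate. It is *valid* if every gate attribute has the value dictated by the attributes that feed it.
- The *table* has one further attribute $y_{j,b}$ for each pair $(j,b)$.

Thus $n=O(v+m)$. Flipping any one attribute of a valid core makes it invalid.

Let $G(x)$ say that the core is valid and that $y_{j,b}\le g_{j,b}$ for all $(j,b)$. This is a 3-CNF with $O(n)$ clauses, and it is computable from $\varphi$ and $i$. The target is
$$c=\neg G\vee H,\qquad H=\bigwedge_{l\le i}(\theta_l=w_l)\ \wedge\ \bigwedge_{j,b}\big(\neg p_{j,\,b\oplus w[j]}\vee y_{j,b}\big).$$

This target is a 3-decision list. First come the terms of $\neg G$, with label $T$. Then come the negated clauses of $H$, with label $F$. The default is $T$.

It is also a quadratic threshold function. Give a NOT gate $z=\neg z_1$ the penalty $(z+z_1-1)^2$. Give an AND gate $z=z_1z_2$ the standard penalty $z_1z_2-2(z_1+z_2)z+3z$. Each penalty is $0$ if the gate is correct and at least $1$ otherwise. Let $V$ be the sum of these penalties and of the products $y_{j,b}(1-g_{j,b})$. Let $D$ count the violated clauses of $H$, and let $B$ exceed the number of clauses of $H$. Both $V$ and $D$ are quadratic, and $c=T$ exactly when $BV-D\ge0$.

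Finally, define three vectors, none of which requires knowledge of $w$.

- $Z(\theta,r)$ is the instance with the valid core on inputs $(\theta,r)$ and with $y=g$.
- $N(\theta,r)$ is $Z(\theta,r)$ with every table attribute equal to $1$ replaced by $*$.
- $Y(a)$, for $a\in\{0,1\}^v$, reveals $y_{j,a[j]}=1$ for each check $j$, and reveals nothing else.

Informally, the table of $Z(\theta,r)$ describes the checks after a shift by $r$. The vector $Y(a)$ says that $a$ passes the shifted checks.

**Lemma 4.** *Suppose $\varphi$ has exactly one solution, and let $r$ be arbitrary.*

*(a) For every $a$, all completions of $Y(a)$ are positive.*

*(b) $Z(\theta^*,r)$ is positive. It has the record $Y(w\oplus r)$, which reveals only pivotal attributes.*

*(c) For $\theta\ne\theta^*$, $Z(\theta,r)$ is negative. It has the record $N(\theta,r)$, which reveals only pivotal attributes.*

*Proof.* (a) Let $x$ complete $Y(a)$. If $G(x)$ fails, $x$ is positive. Otherwise let $(\theta,r')$ be the inputs of its valid core. For every $j$ we have $g_{j,a[j]}\ge y_{j,a[j]}=1$, so $a\oplus r'$ passes all checks at $\theta$. By (1), $\theta=\theta^*$ and $r'=a\oplus w$.

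Consequently $p_{j,b\oplus w[j]}=1$ only for $b=a[j]$, and for that $b$ we have $y_{j,b}=1$. So $H(x)$ holds, and $x$ is positive.

(b) Put $a=w\oplus r$. In $Z(\theta^*,r)$ we have $y_{j,a[j]}=A_j(\theta^*,w[j])=1$. So this instance completes $Y(a)$, which is a record of it by (a).

Now flip one $y_{j,a[j]}$ to $0$. Then $G$ still holds. Since $p_{j,a[j]\oplus w[j]}=1$, a clause of $H$ fails, and the label becomes $F$.

(c) Every completion of $N(\theta,r)$ has a valid core and satisfies $y\le g$. It violates $H$ because $\theta\neq\theta^*$, so it is negative.

Flipping a core attribute of $Z(\theta,r)$ violates $G$. So does flipping a table attribute from $0$ to $1$. In both cases the label becomes $T$. ∎

**Theorem 1.** *Consider either 3-decision lists or quadratic threshold functions. Assign maximal blockers to the targets in any way. The assignment may be randomized, and may depend on the distribution and on the learner.*

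*(a) If there is a $t$-learner with $t$ polynomial, then NP = RP.*

*(b) Under ETH, there is $\gamma>0$ for which no $t$-learner has $t(n)=O(2^{\gamma n})$.*

*Proof.* Let $Z_\theta$, $N_\theta$ and $Y$ be the distributions of $Z(\theta,r)$, $N(\theta,r)$ and $Y(a)$ for uniform $r$ and $a$. Let $c_0=\neg G$.

By Lemmas 1 and 4, every maximal blocker sends $Z(\theta^*,r)$ to $Y(w\oplus r)$. For $\theta\ne\theta^*$, it sends $Z(\theta,r)$ to $N(\theta,r)$. Since $w\oplus r$ is uniform, the first two conditions of Definition 3 hold. The third holds because $H$ forces $\theta=\theta^*$.

Apply Lemma 2, with $t$ evaluated at the largest $n$ that arises for $i\le v$. Then apply Lemma 3 with $d=1$. ∎

On the hard distributions the blocker is itself efficient: it needs only $n+1$ evaluations of the target to find the pivotal attributes.

**Where the Hardness Begins:** Neither the width nor the degree in Theorem 1 can be lowered, and neither conclusion can be essentially strengthened. The algorithms below adapt known ones [Riv87; BIM99], and we include them for comparison.

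**Theorem 2.** *The following hold under every blocker.*

*(a) 2-decision lists and linear threshold functions are PAC learnable in polynomial time.*

*(b) If records have at most $b$ stars, then 3-decision lists and quadratic threshold functions are PAC learnable in time $\mathrm{poly}(2^b,n,1/\epsilon,1/\delta)$. In particular, time $2^{O(n)}$ suffices for fixed $\epsilon$ and $\delta$.*

*(c) If NP = RP, circuits of size $s$ are PAC learnable in time $\mathrm{poly}(s,n,1/\epsilon,1/\delta)$.*

*Proof.* Each class has at most $2^{\mathrm{poly}(n)}$ members, or $2^{\mathrm{poly}(n,s)}$ in case (c). A member that is correct on every completion of the sampled records is correct on the hidden instances. By Occam's razor [BEHW87], it suffices to find such a member for a polynomial-size sample. The target is one.

(a) Build a 2-decision list one rule at a time. Let $\psi$ be the 2-CNF saying that no term used so far is satisfied. Call an unused term $\tau$ *safe* if all completions of sampled records that satisfy $\psi\wedge\tau$ have the same label. Safety is decided by one 2-SAT test per record. Append a safe term with that label, or with any label if no completion qualifies.

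The first unused term of the target list is always safe, because every instance satisfying it and $\psi$ leaves the target list there. So the process continues until the empty term is appended, after $O(n^2)$ steps.

For linear threshold functions, seek weights $\alpha$ and a threshold $\alpha_0$ such that
$$\sum_{\rho_k\neq *}\alpha_k\rho_k+\sum_{\rho_k=*}\min(\alpha_k,0)\ge\alpha_0$$
for each positive record $\rho$, and
$$\sum_{\rho_k\neq *}\alpha_k\rho_k+\sum_{\rho_k=*}\max(\alpha_k,0)\le\alpha_0-1$$
for each negative one. Auxiliary variables for the minima and maxima make this a linear program. A suitable scaling of the target satisfies it.

(b) List all completions, and run the usual algorithm for finding a consistent hypothesis.

(c) Finding a circuit that is correct on all completions is a $\Sigma_2^p$ search problem. If NP = RP, the polynomial hierarchy lies in BPP [Zac88]. ∎

Thus 3-decision lists are learnable in polynomial time from minimal records if and only if NP = RP.

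**Evaluation Procedures:** The blockers emphasized in [RGH94] are sequential. An *evaluation procedure* reads attributes adaptively and stops once the label is determined. Its record shows the attributes it read. Call it *optimal for $P$* if, on every instance in the support of $P$, it reads only pivotal attributes. No correct procedure can omit any of those tests.

**Theorem 3.** *Both conclusions of Theorem 1 hold for learners of 3-decision lists that are required to succeed only when the blocker is an (unknown) evaluation procedure that is optimal for $P$.*

*Proof.* Add two $v$-bit fields $\nu$ and $\nu'$, which act as a patient number. Define $c'$ by the following rules, in order:

1. the terms of $\neg G$, with label $T$;
2. $(\theta_l\ne w_l)\wedge(\nu_e\ne\nu'_e)\to T$, for all $l$ and $e$;
3. $(\nu_e\neq\nu'_e)\to F$, for all $e$;
4. the negated clauses of $H$, with label $F$;
5. the default $T$.

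Each inequality $\nu_e\ne\nu_e'$ splits into two terms, so $c'$ is a 3-decision list. When $\nu=\nu'$ it agrees with $c$.

At $(Z(\theta,r),\nu,\nu)$, every new attribute is pivotal. Flipping it gives $F$ if $\theta=\theta^*$, and gives $T$ otherwise. So the records of Lemma 4, with $(\nu,\nu)$ appended, still reveal exactly the pivotal attributes. Append a uniform $(\nu,\nu)$ to $Z_\theta$, $N_\theta$ and $Y$, and take $c_0=\neg G\vee[\nu\ne\nu']$. This is a concealing family with $n=O(v+m)$. Write $P'_\Lambda$ for its distributions.

Fix $\Lambda$. For each $\nu$, independently draw an instance $x_\nu$ from the earlier distribution $P_\Lambda$. Let $Q$ be uniform on the instances $(x_\nu,\nu,\nu)$. Consider the procedure that reads $\nu$ and $\nu'$, then the attributes that are pivotal for $c$ at $x_\nu$, and then the rest in order. It stops as soon as the label is determined. This procedure is optimal for $Q$, so the learner has expected error at most $\frac12-\frac1t$ on every such $Q$.

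Now average over the choice of the $x_\nu$. Consider the at most $t$ training instances together with one test instance. Unless two of them share a patient number, they are distributed exactly as under $P'_\Lambda$. The probability of a shared number is at most $t^22^{-v}$.

If $2^v\ge2t^3$, the learner therefore has expected error at most $\frac12-\frac1{2t}$ on $P'_\Lambda$, and Lemma 2 applies with $2t$. If $2^v<2t^3$, exhaustive search finds $w$ in time $\mathrm{poly}(t,v+m)$. Lemma 3 completes the proof. ∎

The procedure above depends on the distribution, and it is a very large decision tree. So there is no conflict with the algorithm of [RGH94], whose cost grows with the size of that tree.

## Results for DNF

Theorem 1 cannot hold for DNF. A helpful blocker can fix one prime implicant for each term, and report it whenever that term is the first one satisfied. The disjunction of the positive records is then a good hypothesis. The choice of record therefore matters, and we consider the two choices proposed in [RGH94].

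**Smallest Prime Implicant:** This blocker returns a record that reveals as few attributes as possible.

**Theorem 4.** *Consider DNF formulae with $O(n)$ terms under the smallest-prime-implicant blocker, with any rule for breaking ties.*

*(a) If there is a $t$-learner with $t$ polynomial, then NP = RP.*

*(b) Under ETH, there is $\gamma>0$ for which no $t$-learner has $t(n)=O(2^{\gamma\sqrt n})$.*

*Both statements hold even if the target is also a 4-decision list and the learner is given all of its terms but one.*

*Proof.* Keep the core and the table, and put $f_0=\neg G\vee[\theta=\theta^*]$. This is a DNF that is true wherever $c$ is true. It has records shorter than $Y(a)$, and we add attributes to rule these out.

Call a table $y$ a *transcript* if its ones are exactly the $L$ positions $(j,a[j])$, for some $a$. Call it *deficient* if it has at most $L$ ones and is not a transcript. A circuit of size $O(L)$ recognizes deficient tables. It counts the ones, tests whether each check has exactly one, and compares the values given to each variable.

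Add $L+1$ *blocks* of attributes. Block $k$ contains a switch $s_k$ and one attribute for each gate of this circuit. Let $R_k$ be the 3-CNF saying that block $k$ holds a correct computation on $y$ with output $1$. The target is
$$f=\bigvee_{k=1}^{L+1}\big(\neg s_k\wedge\neg R_k\big)\ \vee\ \big(s_1\wedge\dots\wedge s_{L+1}\wedge f_0\big).$$

This is a DNF with $O(n)$ terms, where $n=O((v+m)^2)$. Only one term involves $w$. Let $c_0$ be $f$ without that term.

The target is also a 4-decision list. Its rules are the terms of each $\neg s_k\wedge\neg R_k\to T$, then each $\neg s_k\to F$, then the terms of $\neg G\to T$, then each $(\theta_l\neq w_l)\to F$, and finally the default $T$.

Extend $Z(\theta,r)$ by setting all switches to $1$ and all new gate attributes to $0$. Every $R_k$ is then false. We determine the smallest records of these instances.

*Negative instances.* Let $\theta\ne\theta^*$. Reveal $N(\theta,r)$ and all the switches. Every completion is negative. Flipping a switch makes $f$ true, and the other revealed attributes are pivotal as in Lemma 4(c). By Lemma 1, this is the only minimal record.

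*Positive instances.* Let $x$ be the extension of $Z(\theta^*,r)$. First, $Y(w\oplus r)$ is a record of $x$. In any completion, the table contains a transcript, so it is not deficient and every $R_k$ is false. If some switch is $0$, then $f$ is true. If all switches are $1$, then $f=f_0$, which is true by Lemma 4(a).

Now let $\rho$ be any record of $x$ that reveals at most $L$ attributes. It reveals nothing in some block $k$. Let $y'$ be the table obtained from $\rho$ by setting unrevealed table attributes to $0$.

Suppose $y'$ is deficient. Complete $\rho$ using $y'$, with $s_k=0$, a correct computation in block $k$, and all other switches equal to $1$. This completion is negative, a contradiction.

So $y'$ is a transcript. It accounts for all $L$ attributes that $\rho$ may reveal, and hence $\rho=Y(a)$ for some $a$. Since $x$ completes $Y(a)$, the assignment $a\oplus r$ passes all checks. By (1), $a=w\oplus r$. Thus $Y(w\oplus r)$ is the unique smallest record.

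Taking $r$ and $a$ uniform gives a concealing family. The reduction knows $c_0$ and can give it to the learner. Apply Lemma 2, and then Lemma 3 with $d=2$. ∎

From complete examples, DNF with $O(n)$ terms is learnable in time $2^{O(n^{1/3}\log^2n)}$ [KS04]. Under ETH, therefore, this blocker makes the class strictly harder than it is in the usual model. The last sentence of Theorem 4 is also a lower bound for theory revision: from these records, it is NP-hard to repair a theory that lacks a single rule.

**Shortest Prefix:** This blocker reveals the shortest prefix $x_1\cdots x_k$ that determines the label. Here our result needs a cryptographic assumption, though only a generic one.

**Theorem 5.** *Suppose there are one-way functions secure against polynomial-size circuits. Then DNF with $O(n)$ terms has no $t$-learner with $t$ polynomial under the shortest-prefix blocker. This holds even for targets that are also 3-decision lists.*

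*Proof.* By [HILL99; Nao91], with the receiver's message fixed to a binding value, there are polynomial-size circuits $\mathrm{Com}(\theta,r)$, for $\theta\in\{0,1\}^v$, with two properties. The output determines $\theta$. And polynomial-size circuits have negligible advantage in distinguishing polynomially many independent commitments to $\theta$ from commitments to $0^v$.

Order the attributes as follows: a commitment $\kappa$, a bit $u$, the inputs $\theta$ and $r$, and the gates of $\mathrm{Com}$. Let $G$ now be the 3-CNF saying that the gates are correct and that their output is $\kappa$. For a uniformly chosen $\theta^*$, take the target
$$f=u\wedge\big(\neg G\vee[\theta=\theta^*]\big).$$
It is both a DNF with $O(n)$ terms and a 3-decision list.

Instances satisfy $G$, and have $u=1$ and uniform $r$. With probability $1/2$ they have $\theta=\theta^*$. Otherwise $\theta$ is uniform among the other strings.

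The record of a positive instance is $(\kappa,1,*,\dots,*)$. This prefix determines the label because $\kappa$ determines $\theta$, and no shorter prefix does because $u$ is pivotal. A negative instance is fully revealed, because its last attribute is pivotal.

Suppose a learner predicts the label of a fresh instance with probability at least $\frac12+\frac1t$. Replace the commitments in the positive training records by commitments to $0^v$. The success probability changes negligibly, since the rest of the experiment can be generated from $\theta^*$.

Next, draw $\theta$ for negative instances from all of $\{0,1\}^v$, and answer queries by $u\wedge\neg G$. The training run is now independent of $\theta^*$. This change matters only if $\theta^*$ occurs in a negative instance or a query, which has probability at most $(t+1)2^{-v}$.

In the final experiment, the test instance has the same distribution under both labels and is independent of the hypothesis. The success probability is therefore exactly $1/2$, a contradiction. ∎

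## Summary

A value can be irrelevant to the classification of an instance and still be essential for efficient learning. Unless NP = RP, deleting exactly the irrelevant values destroys the polynomial-time learnability of 3-decision lists and quadratic threshold functions. No choice of minimal records, and no change of hypothesis representation, avoids this. Under ETH the cost is fully exponential, while width two and degree one remain easy under every blocker. DNF is NP-hard to learn from smallest prime implicants, and is cryptographically hard to learn from shortest prefixes.

All of these lower bounds use a distribution that is unknown to the learner. They do not give NP-hardness for learning from complete examples, and they do not apply to polynomial-size decision trees. Whether the shortest-prefix blocker is NP-hard also remains open.
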